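\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\e{\varepsilon}
\def\nb{\nabla}
\def\pinf{p_\infty}
\def\einf{\eta_\infty}

\begin{document}
\title{A Short Proof, and a Correction, of the Convergence Theorem for the Diffusion Model of Large Batch Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is often modeled by a diffusion whose noise level is set by the learning rate and the batch size. The main theorem of \citet{dz18} states that if the noise level has a positive limit, then the law of the diffusion converges to a Gibbs density, and does so with an explicit exponential bound. The bound is false in this generality, already for a quadratic loss. We give a short argument, with one assumption fewer, that proves the convergence for every schedule and the stated bound, with the stated constants, for every schedule that settles fast enough. For monotone schedules our condition on the speed is also necessary, unless the bound is vacuous. A single weighted inequality controls the time dependence and also yields the Poincar\'e inequality.
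\end{abstract}

\section{Introduction}

Diffusion models of SGD are used to study how the learning rate and the batch size affect the minima found in training. They have been applied in particular to the observation of \citet{keskar} that large batches favor sharp minima. Conclusions drawn from the stationary density of such a model are useful only if one knows that this density is approached, and how quickly.

\citet[Theorem 2.4]{dz18} address this question for non-convex losses and time-dependent schedules, and the theorem is restated in \citet{dz20}. Their argument compares the solution with two Gibbs densities, one fixed and one moving, and estimates three integrals separately. Our aim is a simpler proof. The theorem cannot be proved exactly as printed, because its exponential bound fails when the schedule converges slowly. We therefore prove a corrected statement and show that the correction is forced.

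This paper makes three contributions.
\begin{itemize}
\item We prove one energy estimate, valid for every schedule. It gives the convergence asserted by Dai and Zhu with no further condition, and their exponential bound under the speed condition (\ref{eq:speed}). The whole proof, including the Poincar\'e inequality, is in Appendices \ref{app:lemma} and \ref{app:thm}.
\item We show, for every admissible loss, that a monotone schedule must satisfy (\ref{eq:speed}) if their bound is to hold with a finite right side.
\item We give two counterexamples. The first disproves the printed bound. The second shows that convergence for general schedules, which we prove in $L^1$, can fail in their weighted $L^2$ norm.
\end{itemize}

\section{Main results}

Let $L\in C^2(\R^d)$ be the risk function. We write $|\cdot|$ for the Euclidean norm and $\Delta$ for the Laplacian.

\subsection{The diffusion model}
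\label{sec:model}

As in \citet[Section 2.3]{dz18}, the gradient noise has constant covariance $\beta I$. The learning rate $\gamma(t)$ and the batch size $M(t)$ then enter only through the \emph{schedule} $\eta(t)=2M(t)/[\gamma(t)\beta]$, and the model is
\begin{equation}
\label{eq:sde}
dW(t)=-\nb L(W(t))\,dt+\sqrt{2/\eta(t)}\,dB(t),\qquad W(0)=w_0 .
\end{equation}
A schedule may be any measurable function that is bounded away from $0$ and $\infty$ and has a limit $\einf$. In particular, it may jump. Let $p(\cdot,t)$ be the density of $W(t)$, and put
\[
V=\einf L,\qquad \e(t)=\frac{\einf}{\eta(t)}-1 ,
\]
so that $\e(t)\to0$. The Fokker-Planck equation of (\ref{eq:sde}) is
\begin{equation}
\label{eq:fp}
\einf\,\partial_tp=\nb\cdot\big((1+\e)\nb p+p\nb V\big).
\end{equation}

To justify integrations by parts we use the classical description of a diffusion killed on leaving a ball $U$, where all coefficients are bounded.
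\begin{itemize}
\item[(F)] Start the diffusion at time $T$ from a density that is square integrable on $U$. Its law at time $t$, restricted to the paths that stay in $U$ during $[T,t]$, has a density $q(\cdot,t)$. This $q$ is the weak solution of (\ref{eq:fp}) in $U$ with that initial density and zero boundary values. On bounded time intervals, $q\in C(L^2)\cap L^2(H^1_0)$ and $\partial_tq\in L^2(H^{-1})$. For any $g$ in this class, $\int g^2$ is absolutely continuous in time, with derivative $2\langle\partial_tg,g\rangle$.\footnote{See \citet[Sections 5.9.2 and 7.1.2]{evans} for weak solutions and the last assertion. The identification of $q$ is the usual duality argument, which needs no regularity of $\eta$. After a time change the generator is the Laplacian plus a bounded drift. So the backward Dirichlet problem with terminal value $\phi\in C_c^\infty(U)$ has a solution $u\in W^{2,1}_r$ with $r>d+2$ \citep[Theorem IV.9.1]{lsu}. It\^o's formula \citep[Section 2.10]{krylov} gives $\E[\phi(W(t));\text{no exit}]=\int u(T)q(T)$. For the weak solution $q$, the integral $\int uq$ is constant in time, so this equals $\int\phi\,q(t)$.}
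\end{itemize}

\subsection{Convergence in the asymptotic regime}

\paragraph{Main assumptions} We keep the first two assumptions of Dai and Zhu. All limits in them are as $|w|\to\infty$.
\begin{itemize}
\item[(A.1)] $L\to\infty$, and $e^{-L}$ is integrable.
\item[(A.2)] $|\nb L|^2/2-\Delta L\to\infty$, and $\Delta L/|\nb L|^2\to0$.
\end{itemize}
We do not need their assumption (A.3), that $e^{-L}(|\nb L|^2-\Delta L)$ is bounded. By (A.2), $|\nb L|\to\infty$, and there is $K>0$ such that
\begin{equation}
\label{eq:K}
\Delta V\le\tfrac14|\nb V|^2+K\quad\text{on }\R^d.
\end{equation}
Also, $\eta^{-1}\Delta L-|\nb L|^2$ is bounded above, so It\^o's formula for $L(W)$ shows that $W$ does not explode. Girsanov's theorem, applied up to exit times from balls, shows that the density $p(\cdot,t)$ exists for $t>0$.

Let $\pinf=\kappa e^{-V}$ be the normalized Gibbs density, let $d\mu=\pinf\,dw$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The following lemma contains all that we need about $\mu$.

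\begin{lemma}
\label{lem:main}
Under (A.1) and (A.2), $e^{-V}$ is integrable, and every compactly supported $f\in H^1(\R^d)$ satisfies
\begin{equation}
\label{eq:key}
\|\nb f-f\nb V\|^2\le3\|\nb f\|^2+2K\|f\|^2 .
\end{equation}
Consequently there is $C_P>0$ such that, whenever $f$ and $\nb f$ belong to $L^2(\mu)$,
\begin{equation}
\label{eq:poincare}
C_P\operatorname{Var}_\mu(f)\le\|\nb f\|^2 .
\end{equation}
\end{lemma}

The lemma is proved in Appendix \ref{app:lemma}. Fix any $C_P>0$ for which (\ref{eq:poincare}) holds,\footnote{Dai and Zhu introduce $C_P$ for the weight $e^{-L}$ but use it for $\pinf$ in their proof. We follow the proof; Example 1 shows why. The smaller of the two constants is valid under both readings.} and set
\[
\rho=\frac{C_P}{\einf},\qquad
\chi(t)=\int\frac{(p(w,t)-\pinf(w))^2}{\pinf(w)}\,dw\in[0,\infty].
\]
Theorem 2.4 of \citet{dz18} asserts that $p(\cdot,t)\to\pinf$ and that, for some $T>0$,
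\begin{equation}
\label{eq:dz}
\chi(t)\le\big[\rho(t-T)+\chi(T)\big]e^{-\rho(t-T)}\quad\text{for all }t>T .
\end{equation}
Here is the corrected statement.

\begin{theorem}
\label{thm:main}
Assume (A.1) and (A.2). Choose $T_0>0$ such that $16(3+2K/C_P)\,\e(t)^2\le1$ for $t\ge T_0$.
\begin{itemize}
\item[(i)] For every schedule and all $t\ge T\ge T_0$,
\begin{equation}
\label{eq:main}
\chi(t)\le e^{-\frac32\rho(t-T)}\chi(T)+\frac{8K}{\einf}\int_T^te^{-\frac32\rho(t-s)}\e(s)^2\,ds .
\end{equation}
\item[(ii)] For every schedule, $p(\cdot,t)\to\pinf$ in $L^1(\R^d)$. If $\chi(T)<\infty$ for some $T\ge T_0$, then also $\chi(t)\to0$.
\item[(iii)] The bound (\ref{eq:dz}) holds for every sufficiently large $T$, provided that
\begin{equation}
\label{eq:speed}
|\eta(t)-\einf|^2=O(te^{-\rho t})\quad\text{as }t\to\infty .
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:thm}. We add three remarks.
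\emph{First}, (\ref{eq:speed}) holds whenever the learning rate and the batch size are changed only finitely many times.
\emph{Second}, (\ref{eq:main}) separates the relaxation of the diffusion from the error due to the schedule. The printed bound does not account for the second effect.
\emph{Third}, part (ii) determines the limiting probabilities studied in Theorem 2.5 of \citet{dz18}: the probability of a ball of radius $r$ tends to its $\mu$-measure. This vanishes as $r\to0$, as does the right side of their formula. For two minimizers of equal risk, the ratio of the two probabilities tends to $1$ as $r\to0$, by continuity of $\pinf$. The Hessian ratio in their equation (2.7) belongs to a different limit. It is given by Laplace's method for nondegenerate minimizers, with $r$ small and fixed and $\einf\to\infty$.

\subsection{Necessity of the speed condition}

The next result is not used in the proof of Theorem \ref{thm:main}. It shows that the theorem loses nothing for monotone schedules.

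\begin{proposition}
\label{prop:sharp}
Assume (A.1) and (A.2).
\begin{itemize}
\item[(i)] If $\eta$ is eventually monotone and (\ref{eq:dz}) holds for some $T$ with $\chi(T)<\infty$, then (\ref{eq:speed}) holds.
\item[(ii)] If $\inf_t\eta(t)>\einf/2$, then $\chi(t)<\infty$ for every $t>0$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:sharp}. Thus (\ref{eq:dz}) and (\ref{eq:speed}) are equivalent for monotone schedules with $\inf\eta>\einf/2$. For instance, with a fixed batch size and the decreasing learning rate $\gamma(t)=1+1/(2+t)$, the bound (\ref{eq:dz}) fails for \emph{every} admissible loss.

\section{Examples}
\label{sec:examples}

Both examples have $d=1$ and satisfy all of (A.1)--(A.3).

\paragraph{Example 1: the printed bound is false}
Take $L(w)=w^2/2$, $w_0=0$ and
\[
\frac1{\eta(t)}=1-\frac1{1+t}+\frac1{2(1+t)^2},\qquad\text{so that }\einf=1 .
\]
Then $W(t)$ is a centered Gaussian. Its variance solves $v'=-2v+2/\eta$ with $v(0)=0$, so $v(t)=t/(1+t)$. A Gaussian integral gives
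\[
\chi(t)=\frac1{\sqrt{v(2-v)}}-1=\frac1{\sqrt{1-(1+t)^{-2}}}-1 .
\]
This is finite for all $t>0$ and is asymptotic to $1/(2t^2)$. Hence (\ref{eq:dz}) fails for every $T>0$ and every positive value of $C_P$.

The same loss shows that $C_P$ must refer to $\pinf$. For a constant schedule and $w_0\ne0$, comparing means gives $\chi(t)\ge\einf w_0^2e^{-2t}$. The Poincar\'e constant of the normalized weight $e^{-L}$ is $1$. It would give the rate $1/\einf$, which is impossible when $\einf<1/2$.

\paragraph{Example 2: the weighted norm can stay infinite}
Take $w_0=0$, with $\eta=1/8$ on $[0,1]$ and $\eta=1$ afterwards. In Appendix \ref{app:ex} we construct a smooth loss for which $\chi(t)=\infty$ for all $t\ge1$. So the unconditional convergence in Theorem \ref{thm:main}(ii) cannot be strengthened to $\chi(t)\to0$.

\section{Related work}

For a constant schedule, the passage from a Poincar\'e inequality to exponential decay is classical; see \citet{pavliotis}. Inequality (\ref{eq:key}) is a variant of known weighted estimates such as \citet[Lemma A.24]{villani}. The deduction of (\ref{eq:poincare}) follows \citet[Theorem A.1]{villani} and \citet{bbcg}. Exhaustion by Dirichlet problems is a standard device for unbounded coefficients, and Proposition \ref{prop:sharp}(ii) uses the method of \citet{nash}. We claim none of these tools as new.

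Comparison with a moving Gibbs measure is customary in simulated annealing \citep{hs}. \citet{chehab} and \citet{hz} use it to bound the Kullback-Leibler divergence for time-dependent drifts that are Lipschitz and dissipative. Like (\ref{eq:main}), their bounds contain a term due to the schedule, although theirs involves its derivative. \citet{all} treat converging coefficients under a hypothesis that amounts here to strong convexity of $L$. These results do not cover (A.1) and (A.2).

The closest work is that of \citet{dz18,dz20}, and we know of no other argument for their theorem. We share with them the use of an energy estimate weighted by $1/\pinf$. The differences are as follows.
\begin{itemize}
\item They rewrite the equation through a moving Gibbs density and obtain two error integrals. One is bounded using (A.3), the other by splitting space into two regions, and the Poincar\'e inequality is quoted. We use only $\pinf$ and obtain one error term. Both that term and the Poincar\'e inequality are handled by (\ref{eq:key}).
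\item Their Appendix E arrives at $\chi'+\rho\chi\le\rho$, which the constant function $1$ satisfies. The decay is then drawn from the integral form of Gronwall's inequality with a negative kernel, where that inequality is not valid. We keep the factor $\e(t)^2$ in the source term, and an integrating factor finishes the proof.
\end{itemize}

\section{Conclusion}

The diffusion model of SGD converges to its Gibbs density for every schedule with a positive finite limit, and one weighted inequality suffices to prove it. The exponential bound of Dai and Zhu needs an additional hypothesis on the schedule. For monotone schedules, apart from the vacuous case $\chi(T)=\infty$, the hypothesis needed is exactly (\ref{eq:speed}). For oscillating schedules (\ref{eq:speed}) remains sufficient, and we do not claim that it is necessary.

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:main}}
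\label{app:lemma}

Choose $R$ such that $|\nb L(x)|>1$ for $|x|>R$. Given $w$, let $x$ minimize $L(x)+|x-w|$, as in Ekeland's variational principle. Then $|\nb L(x)|\le1$, so $|x|\le R$ and $L(w)\ge L(x)+|x-w|\ge\min L+|w|-R$. Hence $e^{-V}$ is integrable.

For compactly supported $f\in H^1$, write
\[
D=\|\nb f\|^2,\qquad Q=\|\nb f-f\nb V\|^2,\qquad\text{so that}\quad\|f\nb V\|^2\le2D+2Q .
\]
Integration by parts gives $2\int f\nb f\cdot\nb V\,d\mu=\int f^2(|\nb V|^2-\Delta V)\,d\mu$. Expanding the square in $Q$ and using (\ref{eq:K}), we get
\[
Q=D+\int f^2\Delta V\,d\mu\le D+\tfrac12(D+Q)+K\|f\|^2 ,
\]
which is (\ref{eq:key}).

It follows that $\|f\nb V\|^2\le8D+4K\|f\|^2$. Let $U$ be a ball outside which $|\nb V|^2\ge4K+1$. Then
\[
\|f\|^2\le8\|\nb f\|^2+(4K+1)\int_Uf^2\,d\mu .
\]
Multiplying by smooth cutoffs $\zeta(w/n)$ extends this to all $f$ with $f,\nb f\in L^2(\mu)$. Apply it to $f-c$, where $c$ is the Lebesgue average of $f$ on $U$. On $U$ the density $\pinf$ lies between two positive constants. So the ordinary Poincar\'e inequality on a ball, $\int_U(f-c)^2\,dw\le C_U\int_U|\nb f|^2\,dw$, bounds the last integral by a multiple of $\|\nb f\|^2$. Since $\operatorname{Var}_\mu(f)\le\|f-c\|^2$, we obtain (\ref{eq:poincare}). \qed

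\section{Proof of Theorem \ref{thm:main}}
\label{app:thm}

\paragraph{Part (i)} We may assume $\chi(T)<\infty$. Then $p(\cdot,T)\in L^2(\R^d)$, because $\pinf$ is bounded. Let $q$ be the killed density in (F) for $U=\{|w|<R\}$, extended by zero. Put $f=q/\pinf$ and $y=\|f\|^2-1$, and define $D$ and $Q$ as above. Since $0\le\int f\,d\mu\le1$, Lemma \ref{lem:main} gives
\begin{equation}
\label{eq:two}
C_P\,y\le C_P\operatorname{Var}_\mu(f)\le D,\qquad Q\le(3+2K/C_P)D+2K .
\end{equation}
In terms of $f$, equation (\ref{eq:fp}) reads
\[
\einf\,\partial_tq=\nb\cdot\big(\pinf[\nb f+\e(\nb f-f\nb V)]\big).
\]
Testing it against $2f\in H^1_0(U)$, that is, using (F) with $g=q/\sqrt{\pinf}$, gives for almost every time
\begin{equation}
\label{eq:energy}
\einf\,y'=-2D-2\e\int\nb f\cdot(\nb f-f\nb V)\,d\mu .
\end{equation}
The last term is at most $\frac14D+4\e^2Q$. By (\ref{eq:two}) and the choice of $T_0$, we have $4\e^2Q\le\frac14D+8K\e^2$. Therefore
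\[
\einf\,y'\le-\tfrac32D+8K\e^2\le-\tfrac32C_P\,y+8K\e^2 .
\]
Multiply by $e^{3\rho t/2}$ and integrate. As $y(T)\le\chi(T)$, this bounds $y(t)$ by the right side of (\ref{eq:main}). Now let $R\to\infty$. Since $W$ does not explode, $q$ increases to $p$, and $y(t)\to\chi(t)$ by monotone convergence.

\paragraph{Part (ii)} If $\chi(T)<\infty$, then (\ref{eq:main}) and $\e\to0$ give $\chi(t)\to0$. Also $\int|p-\pinf|\le\sqrt{\chi(t)}$ by the Cauchy-Schwarz inequality.

In general, let $E_k$ be the event that $p(W(T),T)\le k\,\pinf(W(T))$, with $T=T_0$. Conditioned on $E_k$, the process solves the same equation after time $T$, starting from a density bounded by a multiple of $\pinf$. The proof of (i) applies to this starting density, so the conditional density converges to $\pinf$ in $L^1$. Hence
\[
\limsup_{t\to\infty}\int|p(w,t)-\pinf(w)|\,dw\le2\big(1-\P(E_k)\big),
\]
and the right side tends to $0$ as $k\to\infty$.

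\paragraph{Part (iii)} By (\ref{eq:speed}), $\e(s)^2\le A(1+s)e^{-\rho s}$ for some $A$ and all $s\ge0$. Since $1+s\le(1+T)+(t-T)$ for $s\le t$, the integral in (\ref{eq:main}) is at most
\[
Ae^{-\rho t}\int_T^t(1+s)e^{-\rho(t-s)/2}\,ds\le\Big[A\big(1+T+\tfrac2\rho\big)e^{-\rho T}\Big](t-T)e^{-\rho(t-T)} .
\]
For all large $T$ the bracket is at most $C_P/(8K)$, and then (\ref{eq:main}) implies (\ref{eq:dz}). \qed

\section{Proof of Proposition \ref{prop:sharp}}
\label{app:sharp}

\paragraph{Part (i)} The function $\pinf$ is positive and vanishes at infinity, so it is not harmonic. Hence there is $\phi\in C_c^\infty$ with $\int\Delta\phi\,d\mu=1$. The function $\psi=\Delta\phi-\nb V\cdot\nb\phi$ satisfies $\int\psi\,d\mu=0$, and It\^o's formula gives
\[
\einf\,\E\big[\phi(W(t))-\phi(W(t-1))\big]=\int_{t-1}^t\E\big[\psi(W(s))+\e(s)\Delta\phi(W(s))\big]\,ds .
\]
For bounded $h$ we have $|\E h(W(s))-\int h\,d\mu|\le\sqrt{\chi(s)}\,\sup|h|$. Replacing each expectation by the corresponding $\mu$-average, we get
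\[
\Big|\int_{t-1}^t\e(s)\,ds\Big|\le C\sup_{t-1\le s\le t}\sqrt{\chi(s)} .
\]
Since $\e$ is eventually monotone with limit $0$, the left side is at least $|\e(t)|$ for large $t$. So (\ref{eq:dz}) with $\chi(T)<\infty$ gives (\ref{eq:speed}).

\paragraph{Part (ii)} Here $-1<\inf\e\le\sup\e<1$. Fix $t>0$. First start the diffusion at time $0$ from the uniform law on the ball of radius $1/n$ about $w_0$, and kill it on leaving $\{|w|<R\}$. Let $g=q/\sqrt{\pinf}$ and $z=\int g^2=1+y$. The positive constants below may depend on $t$, but not on $n$ or $R$.

The generator maps $e^{V/2}$ to
\[
\einf^{-1}\Big(\frac{1+\e}2\Delta V-\frac{1-\e}4|\nb V|^2\Big)e^{V/2},
\]
which is at most a constant times $e^{V/2}$ by (A.2). It\^o's formula therefore gives $\int g\le C_1$ on $[0,t]$. Written in terms of $g$, identity (\ref{eq:energy}) is
\[
\frac{\einf}2z'=-(1+\e)\int|\nb g|^2+\int\Big(\frac12\Delta V-\frac{1-\e}4|\nb V|^2\Big)g^2 .
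\]
The last bracket is bounded above, again by (A.2). The inequality of \citet{nash},
\[
\Big(\int g^2\Big)^{1+2/d}\le C_d\Big(\int|\nb g|^2\Big)\Big(\int|g|\Big)^{4/d},
\]
now gives $z'\le Cz-cz^{1+2/d}$ on $[0,t]$. Hence $z(t)\le Z:=e^{Ct}(d/(2ct))^{d/2}$, whatever the value of $z(0)$.

Letting $R\to\infty$ yields $|\E h(W(t))|\le\sqrt Z\,\|h\|$ for all $h\in C_c(\R^d)$. Solutions of (\ref{eq:sde}) depend continuously on the starting point, so this persists as $n\to\infty$, that is, for $W(0)=w_0$. By duality, $1+\chi(t)\le Z$. \qed

\section{Construction for Example 2}
\label{app:ex}

The loss alternates steep rises with long gentle slopes. The early noise sends a little mass to each slope, and that mass is slow to return.

Let $I_n=[n^4-n^2,n^4+n^2]$ for $n\ge2$. Choose a smooth positive function $r$ on $[1,\infty)$ as follows. It equals $1/n$ on $I_n$. On the gap between $I_{n-1}$ and $I_n$ it equals $n^{-10}$, except for monotone transitions of unit length and slope $O(1/n)$ at both ends. Let $L$ be smooth, even and nondecreasing on $[0,\infty)$, with $L(0)=0$ and $L'=1/r$ on $[1,\infty)$. As $w\to\infty$ we have $L'\to\infty$ and $L''/(L')^2=-r'\to0$, which gives (A.1) and (A.2). Moreover $(\log L')'=o(L')$, so $L'=e^{o(L)}$ and (A.3) holds. For $n\ge3$, the height $H_n=L(n^4)$ is at least $n^{10}$.

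Let $\tau$ be the first time that $|W|=n^4$. Put $b=\sqrt{H_n}$ and $u(w)=e^{L(w)/4}\cosh(bw)$. During $[0,1]$ the generator acts on $u$ by
\[
8u''-L'u'=\big[2L''+\tfrac14(L')^2+3bL'\tanh(bw)+8b^2\big]u\ge H_nu
\]
for large $n$, because $2L''+\frac14(L')^2$ is bounded below and $L'\tanh(bw)\ge0$. So $e^{-H_ns}u(W(s))$ is a submartingale up to time $\min(\tau,1)$, and
\[
1=u(0)\le u(n^4)\big(\P(\tau\le1)+e^{-H_n}\big).
\]
Since $u(n^4)\le e^{(1/4+1/n)H_n}$, we get $\P(\tau\le1)\ge e^{-H_n/3}$ for large $n$.

Fix $t\ge1$ and let $J_n=I_n\cup(-I_n)$. On $J_n$ the drift has size $n$. To leave $J_n$ during $[\tau,t]$, the noise must therefore move the process by at least $n^2-nt$. Its variance is at most $16t$, so by Doob's inequality this has conditional probability at most $1/2$ for large $n$. Thus $\P(W(t)\in J_n)\ge\frac12e^{-H_n/3}$, whereas $\mu(J_n)\le4\kappa n^2e^{-H_n+n^3}$. By the Cauchy-Schwarz inequality,
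\[
1+\chi(t)\ge\frac{\P(W(t)\in J_n)^2}{\mu(J_n)}\ge\frac{e^{H_n/3-n^3}}{16\kappa n^2}.
\]
Letting $n\to\infty$ gives $\chi(t)=\infty$. \qed

\end{document}
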